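# A minimum principle and the link between graphical models and Gaussian Markov random fields on metric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bolin, Simas and Wallin that a Gaussian Markov random field of order 1 on a metric graph has MTP₂ finite-dimensional distributions. The Markov property is applied once, to the set where a conditional covariance is negative, and shows that this set is empty. No conditions on the metric or on the locations are needed. We also obtain direct proofs that the induced graphical model is faithful and has the neighbor structure of the metric graph.

## 1. Introduction

Measurements along rivers [18] and streets [8] are indexed by the points of a network, and dependence between them is expected to follow that network. The usual model for such a domain is a compact metric graph $\Gamma$, obtained by gluing finitely many compact intervals, the edges, at their endpoints, the vertices. Gaussian random fields can be defined on all of $\Gamma$, for instance through isotropic covariance functions [1, 3] or stochastic differential equations [4]. Alternatively, one can keep finitely many locations and specify a Gaussian graphical model for them [14].

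Bolin, Simas and Wallin [6] connected the two approaches. Their main result, [6, Theorem 3], concerns a Gaussian Markov random field (GMRF) of order 1 with a continuous and strictly positive definite covariance function. Under three conditions on the metric, it states that the values of the field at an admissible set of points have an MTP₂ distribution, meaning that their precision matrix has no positive off-diagonal entry. They deduce that this distribution is faithful to the graph that $\Gamma$ induces on the points.

Their proof has three steps. First, Cameron–Martin spaces and germ $\sigma$-algebras are used to show that conditioning on finitely many values preserves the Markov property of order 1. Second, the covariance of the conditioned field is shown to factorize along an edge, as in Borisov [7]. Third, positivity is carried from one end of the edge to the other along a chain of points, which is where the conditions on the metric enter. For specific models, the signs can be read from explicit precision matrices (see [2, 3] for recent examples), but we know of no other proof for general fields.

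The goal of this work is to show that all three steps can be avoided. Let $X$ be the error in predicting $u(s)$ from finitely many other values of the field $u$, and let $O$ be the open set of points where $u$ is negatively correlated with $X$. By continuity, $X$ is uncorrelated with the field on $\partial O$. The Markov property then makes $X$ uncorrelated with the field in $O$, so $O$ is empty. Hence all conditional covariances are nonnegative, which gives the theorem.

Several ingredients have earlier sources. The reduction to the sign of a conditional covariance is also used in [6]. Our minimum principle, Lemma 1(ii), is a form of the domination principle of potential theory, whose connection with inverse M-matrices is classical [9, 10]. Examining the set where a function has the wrong sign is a standard way to prove such principles. Dynkin [11] and Röckner [16] derive Markov properties of Gaussian fields from potential theory. Our contribution is to observe that, in the opposite direction, the principle follows immediately from the Markov property of order 1.

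Section 2 collects definitions, and Section 3 states the results. Section 4 contains the proofs, which use only elementary facts about Gaussian conditioning. A consequence and an example are given in Section 5, followed by a discussion in Section 6.

## 2. Graphical models and GMRFs on metric graphs

### 2.1. Gaussian graphical models

Let $U$ be a Gaussian vector indexed by a finite set $\mathcal P$, with invertible covariance matrix $\Sigma$ and precision matrix $Q=\Sigma^{-1}$. For distinct $s,t\in\mathcal P$, the conditional covariance matrix of $(U_s,U_t)$ given the other coordinates is the inverse of the corresponding $2\times2$ block of $Q$ [14, Section 5.1.3]. Thus,

$$
\operatorname{Cov}\big(U_s,U_t\mid U_p: p\in\mathcal P\setminus\{s,t\}\big)=\frac{-Q_{st}}{Q_{ss}Q_{tt}-Q_{st}^2}, \tag{1}
$$

and the denominator is positive because $Q$ is positive definite.

**Definition 1.** The distribution of $U$ is *MTP₂* if $Q_{ss}>0$ and $Q_{st}\le0$ for all $s\neq t$. Its *pairwise independence graph* has vertex set $\mathcal P$ and joins $s\ne t$ when $Q_{st}\neq0$. The distribution is *faithful* to this graph if, for all $s\ne t$ and $S\subset\mathcal P\setminus\{s,t\}$, the variables $U_s$ and $U_t$ are conditionally independent given $\{U_p:p\in S\}$ exactly when $S$ separates $s$ and $t$, that is, meets every path between them.

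### 2.2. GMRFs on metric graphs

Throughout, $\Gamma$ is a compact and connected metric graph with vertex set $\mathcal V$. As in [6, Section 2.2], it carries the topology of the geodesic metric. Let $u$ be a Gaussian random field on $\Gamma$ with covariance function $r$. Subtracting the mean affects none of the properties below, so we take $u$ to be centered.

For $S\subset\Gamma$, write $\mathcal F(S)=\sigma(u(s):s\in S)$ and $\mathcal F_+(S)=\bigcap_{\varepsilon>0}\mathcal F(S_\varepsilon)$, where $S_\varepsilon$ is the $\varepsilon$-neighborhood of $S$. The next definition is that of [5] and [6, Definitions 6 and 7].

**Definition 2.** The field $u$ is a *GMRF of order 1* if it is mean-square continuous and, for every open set $O\subset\Gamma$, the $\sigma$-algebras $\mathcal F_+(\overline O)$ and $\mathcal F_+(\Gamma\setminus O)$ are conditionally independent given $\mathcal F(\partial O)$.

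Since $\mathcal F(S)\subset\mathcal F_+(S)$, such a field satisfies

$$
\mathbb E\big(Xu(t)\big)=\mathbb E\Big[\mathbb E\big(X\mid\mathcal F(\partial O)\big)\,\mathbb E\big(u(t)\mid\mathcal F(\partial O)\big)\Big] \tag{2}
$$

whenever $O$ is open, $t\in O$, and $X$ is square-integrable and $\mathcal F(\Gamma\setminus O)$-measurable. This is the only form of the Markov property that we use.

For a finite, possibly empty, set $A\subset\Gamma$, let $r_A$ be the conditional covariance function of $u$ given $\mathcal F(A)$. By Gaussian regression,

$$
r_A(s,t)=\mathbb E\big(X_{s,A}\,u(t)\big),\qquad X_{s,A}=u(s)-\mathbb E\big(u(s)\mid\mathcal F(A)\big). \tag{3}
$$

The residual $X_{s,A}$ is a linear combination of $\{u(p):p\in A\cup\{s\}\}$, and $r_A(s,p)=0$ for $p\in A$. If $r$ is strictly positive definite and $s\notin A$, then $r_A(s,s)=\mathbb E(X_{s,A}^2)>0$.

## 3. The link with graphical models

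The following is the main theorem.

**Theorem 1.** *Let $u$ be a GMRF of order 1 on $\Gamma$ whose covariance function is continuous and strictly positive definite. Then $\{u(p):p\in\mathcal P\}$ has an MTP₂ distribution for every finite nonempty set $\mathcal P\subset\Gamma$.*

**Remark 1.** Theorem 1 contains [6, Theorem 3], which has two further assumptions. One is that $\Gamma$ is given a metric $d$ that is regular and connected and has the intermediate value property [6, Definition 11]. No such metric appears in our proof, which is also unchanged if open sets and continuity are both understood with respect to $d$. The other is that $\mathcal P$ is admissible: it contains $\mathcal V$, and subdividing $\Gamma$ at $\mathcal P$ leaves no parallel edges. Dropping admissibility is only a convenience, since MTP₂ is preserved by marginalization [12, Proposition 3.4].

To describe the graphical model, let $\Gamma_{\mathcal P}$ be the combinatorial graph on $\mathcal P$ in which distinct points $s$ and $t$ are neighbors if some path in $\Gamma$ joins them without meeting $\mathcal P\setminus\{s,t\}$. When $\mathcal P\supset\mathcal V$, this is the neighbor relation of the subdivided graph used in [6]. The next statement therefore contains [6, Corollary 1].

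**Corollary 1.** *In the setting of Theorem 1, let $Q$ be the precision matrix of $\{u(p):p\in\mathcal P\}$ and let $s,t\in\mathcal P$ be distinct.*

*(i) If $s$ and $t$ are neighbors in $\Gamma_{\mathcal P}$, then $Q_{st}<0$. Otherwise, $Q_{st}=0$.*

*(ii) For $S\subset\mathcal P\setminus\{s,t\}$, the variables $u(s)$ and $u(t)$ are conditionally independent given $\mathcal F(S)$ if, and only if, $S$ separates $s$ and $t$ in $\Gamma_{\mathcal P}$.*

*Thus $\Gamma_{\mathcal P}$ is the pairwise independence graph, and the distribution is faithful to it.*

## 4. Additional results and the proof of Theorem 1

In this section, $u$ satisfies the assumptions of Theorem 1. The theorem rests on one lemma.

**Lemma 1** (Minimum principle). *Let $B\subset\Gamma$ be finite, let $X$ be a linear combination of $\{u(p):p\in B\}$, and set $h(t)=\mathbb E(Xu(t))$ for $t\in\Gamma$.*

*(i) If $O$ is an open set disjoint from $B$ and $h=0$ on $\partial O$, then $h=0$ on $O$.*

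*(ii) If $h\ge0$ on $B$, then $h\ge0$ on $\Gamma$.*

*Proof.* (i) The variable $X$ is uncorrelated with $u(z)$ for every $z\in\partial O$. By joint Gaussianity, it is independent of $\mathcal F(\partial O)$, so $\mathbb E(X\mid\mathcal F(\partial O))=0$. Since $B\subset\Gamma\setminus O$, identity (2) applies and gives $h(t)=0$ for all $t\in O$.

(ii) The function $h$ is continuous, being a linear combination of the functions $r(p,\cdot)$, $p\in B$. Hence $O=\{t\in\Gamma:h(t)<0\}$ is open and $h=0$ on $\partial O$. By assumption, $O$ is disjoint from $B$. Part (i) gives $h=0$ on $O$, so $O$ is empty. ∎

*Proof of Theorem 1.* Let $A\subset\Gamma$ be finite and $s\notin A$. By (3), the function $r_A(s,\cdot)$ is of the form in Lemma 1, with $B=A\cup\{s\}$. It is zero on $A$ and positive at $s$, so Lemma 1(ii) gives

$$
r_A(s,t)\ge0\qquad\text{for all }t\in\Gamma. \tag{4}
$$

For distinct $s,t\in\mathcal P$, take $A=\mathcal P\setminus\{s,t\}$. Then (1) and (4) show that the precision matrix satisfies $Q_{st}\le0$. Finally, $Q_{ss}>0$ because $Q$ is positive definite. ∎

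This completes the proof of the main theorem. For the corollary, we also need to know when (4) is strict.

**Lemma 2.** *Let $A\subset\Gamma$ be finite and $s,t\in\Gamma\setminus A$. Then $r_A(s,t)>0$ if $s$ and $t$ lie in the same connected component of $\Gamma\setminus A$, and $r_A(s,t)=0$ otherwise.*

*Proof.* Let $O$ be the component of $\Gamma\setminus A$ that contains $t$. Since $\Gamma$ is locally connected, $O$ is open and $\partial O\subset A$. If $s\notin O$, then Lemma 1(i), applied to $h=r_A(s,\cdot)$ and $B=A\cup\{s\}$, gives $r_A(s,t)=0$.

For the other case, consider the relation $r_A(x,y)>0$ on $\Gamma\setminus A$, which is reflexive and symmetric. It is also transitive, because for distinct $x,y,z\in\Gamma\setminus A$, conditioning further on $u(y)$ and using (4) gives

$$
r_A(x,z)-\frac{r_A(x,y)\,r_A(y,z)}{r_A(y,y)}=r_{A\cup\{y\}}(x,z)\ge0. \tag{5}
$$

The equivalence classes $\{y:r_A(x,y)>0\}$ are open by continuity. The connected set $O$ therefore lies in a single class, so $r_A(s,t)>0$ if $s\in O$. ∎

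*Proof of Corollary 1.* Two distinct points lie in the same component of the complement of a finite set in $\Gamma$ exactly when they are joined by a path avoiding that set. This path can be chosen without self-intersections. Part (i) thus follows from (1) and Lemma 2 with $A=\mathcal P\setminus\{s,t\}$.

In (ii), conditional independence is equivalent to $r_S(s,t)=0$. By Lemma 2, it suffices to show that $s$ and $t$ are joined by a path in $\Gamma\setminus S$ exactly when they are joined by a path in $\Gamma_{\mathcal P}$ that avoids $S$. Given a path of the first kind without self-intersections, the points of $\mathcal P$ on it, listed in order, form a path of the second kind. Conversely, consecutive points $p,q$ on a path of the second kind are joined by a path in $\Gamma$ that avoids $\mathcal P\setminus\{p,q\}\supset S$. Concatenating these gives a path of the first kind. ∎

**Remark 2.** Inequality (5) is the path product inequality for inverse M-matrices [13]. It replaces the general faithfulness theorems for MTP₂ distributions [12, 17] that are invoked in [6]. Its use here is close to that of singleton-transitivity and upward-stability in [12].

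## 5. A consequence and an example

### 5.1. Kriging weights

In the setting of Theorem 1, the kriging predictor at $t\in\Gamma$ based on exact observations at $\mathcal P$ is

$$
\mathbb E\big(u(t)\mid\mathcal F(\mathcal P)\big)=\sum_{p\in\mathcal P}w_p(t)u(p),\qquad w_p(t)=\sum_{q\in\mathcal P}Q_{pq}\,r(q,t).
$$

The weight $w_p$ is of the form in Lemma 1 with $B=\mathcal P$. It equals one at $p$ and zero on $\mathcal P\setminus\{p\}$, so it is nonnegative on all of $\Gamma$. Increasing an observed value therefore never decreases a prediction. This applies, for example, to Whittle–Matérn fields with $\alpha=1$ [4, 5] and to fields with exponential covariance on trees [15].

### 5.2. A field of order two

The order in Theorem 1 cannot be raised. Let $\Gamma=[1,3]$ and $u(t)=\int_0^tW(x)\,dx$, where $W$ is a standard Brownian motion. The pair $(u,u')$ is a Markov process, so $u$ is Markov of order 2 in the sense of [5]. Its covariance is $r(s,t)=s^2(3t-s)/6$ for $s\le t$, which gives

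$$
r_{\{2\}}(1,3)=\frac43-\frac{(5/6)(14/3)}{8/3}=-\frac18 .
$$

By (1), the distribution of $(u(1),u(2),u(3))$ is not MTP₂. The proof of Lemma 1 fails here because a variable that is uncorrelated with $u$ at a boundary point may still be correlated with $u'$ there.

## 6. Discussion

The simplification comes from the choice of open set. In [6], the Markov property is applied to sets built from the edges of the graph, which leads to an analysis along each edge. Here, the set is determined by the covariance function. Its boundary is not known in advance to be finite, which Definition 2 allows. The argument also works if the Markov property is assumed only for open sets with finite boundary. One then applies Lemma 1(i) to each connected component of $\{h<0\}$, which has finite boundary because it meets every edge in at most two intervals.

The proofs of Lemma 1 and Theorem 1 never refer to edges or vertices. They hold on any topological space for a centered Gaussian field that satisfies (2) and has a continuous, strictly positive definite covariance function. Lemma 2 needs only local connectedness in addition. For fields of higher order, the authors of [6] suggest studying faithfulness for the field together with its derivatives. Section 5.2 shows that this would require a substitute for the sign argument used here.
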